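\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vsh}{V^{\mathrm{sh}}}
\newcommand{\up}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\dist}{dist}
\def\dd{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Repeated Bidding with General Fatigue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A buyer with no past purchase faces a Poisson stream of auctions with known i.i.d.\ competition. His value for an item is an arbitrary bounded, non-decreasing function of the ages of \emph{all} his past wins. We compute a $(1-\varepsilon)$-optimal policy with $((1+N)/\varepsilon)^{O(1/\varepsilon)}$ arithmetic operations, value queries and one-shot bid optimizations, where $N$ is the expected number of auctions. For small $\varepsilon$ and $N\ge\varepsilon^{-12}$, the exponent is optimal up to a factor $O(\log(1/\varepsilon))$ when the value is given by queries. We also determine the cost of not planning. If the value depends on the last $M$ wins, the worst-case long-run ratio between the optimum and the best rule that bids from the current value alone lies between $H_M$ and $H_M+1$, where $H_M$ is the harmonic number. Subtracting a constant from the value achieves the upper bound.
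\end{abstract}

\maketitle

\section{Introduction}

\subsection{Planning when every past win matters}
If a purchase lowers the value of the next ones, then bidding is a planning problem, even in a second price auction. Heymann, Gilotte and Chan-Renous~\cite{HGC} made this point in a model where the value depends on the time since the last win. They computed the optimal policy from a differential equation, and found numerically that shading the value is nearly as good when the value is concave. They left open the extension to other auction formats and richer value dynamics.

Their method uses the fact that each win resets the state. Suppose instead that the value depends on the number of wins in the last hour and in the last week. The state is now a list of timestamps, and a direct discretization has size exponential in the length of this list. The two questions of~\cite{HGC} then have to be asked again. Can the buyer still plan efficiently? How much does he lose if he only transforms the current value into a bid?

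We answer both under one structural assumption on the value, which we call \emph{fatigue}: moving a past win further into the past, or deleting it, never lowers the current value.

\subsection{Fatigue in display advertising}
In display advertising, the items are successive opportunities to show an ad to the same user.

\paragraph{Caps and counters}
Bidders account for past exposure with frequency caps, and with counters that are fed to a value predictor~\cite{HGC,HCG}. Any combination of caps over sliding windows satisfies our assumption. So does any predictor that is non-increasing in a family of windowed or time-decayed counters, however many there are.

\paragraph{Planning with a rich history}
Bompaire, Gilotte and Heymann~\cite{BGH} express the optimal bid through a Bellman value and then turn to a heuristic. A policy improvement step was tested on live traffic in~\cite{HCG}. Patard, Pla, Heymann and Loiseau~\cite{PPHL} recently built a simulator for history-dependent values, and compared shading, reinforcement learning and model predictive control experimentally. Their framework also allows values outside our class. One is their main benchmark, in which two close wins cause a permanent penalty. To our knowledge, no approximation guarantee was known for bidding under general fatigue.

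\subsection{Repeated auctions and related problems}
Three lines of work are close to ours.

First, some papers keep the age of the last win as the state and add learning. Heymann and Sakhi~\cite{HS} learn a concave value and the competition in the model of~\cite{HGC}. Fikioris et al.~\cite{FKK} study a budgeted bidder in second price auctions, also with a concave reward. They prove regret bounds, and a $1-1/e$ guarantee for state-independent bids. Their objective is the value collected under a budget, whereas ours is value minus payment.

Second, recovering rewards are studied in the bandit literature. Kleinberg and Immorlica~\cite{KI} give an approximation scheme for rewards that are concave in the time since the last pull. Other models use the time since the last switch~\cite{FGPZ} or a scalar satiation level~\cite{LKLM}. There, each arm has a one-dimensional state and the difficulty is to coordinate the arms. Here, the difficulty is the dimension of the state of a single user.

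Third, streaming algorithms summarize a history at geometrically spaced scales~\cite{DGIM,GT}. Bucket boundaries that do not depend on the stream~\cite{CS}, and slack in the window length~\cite{BEF}, are known to save memory. Our summary of the history builds on these ideas. An accurate summary is not enough for our purpose, because the value may be discontinuous and the profit may be a tiny fraction of the value. We need to show that a policy can absorb the errors of the summary.

\subsection{Contribution}
We keep the Poisson arrivals, the known stationary competition and the discounting of~\cite{HGC}. We allow any auction format in which a one-shot optimal bid exists, and any bounded value with fatigue. The buyer starts with no past win, and $N$ is the expected number of auctions.

Our main result is that near-optimal planning takes polynomial time in $N$ for each fixed accuracy. Theorem~\ref{th:algo} computes a $(1-\varepsilon)$-optimal policy in $((1+N)/\varepsilon)^{O(1/\varepsilon)}$ steps, where evaluating the value or solving a one-shot auction counts as one step. It needs no concavity, continuity or bound on the memory. Theorem~\ref{th:lower} shows that, for small $\varepsilon$ and $N\ge\varepsilon^{-12}$, every method that accesses the value by queries needs $N^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ of them.

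We then consider a buyer who does not plan. Suppose that the value depends on the last $M$ wins, and let $H_M=1+\frac12+\dots+\frac1M$. Subtracting a suitable constant from the value earns at least a fraction $1/(1+H_M)$ of the optimal long-run payoff, and at least $1/2$ if the value is concave in the ages (Theorem~\ref{th:shading}). No rule that bids from the current value alone can guarantee more than $1/H_M$ (Theorem~\ref{th:tight}). This quantifies the thesis of~\cite{HGC} that prediction does not replace planning: with a perfect predictor, planning is still worth a factor $\ln M+O(1)$ in the worst case.

All proofs are in the appendix.

\section{Model and bidding problem}
\label{sec:model}
This section defines the problem and states a restart inequality, Lemma~\ref{lem:restart}, which takes the place of the reset property of~\cite{HGC}.

Auctions occur at the times $T_1<T_2<\cdots$ of a Poisson process of intensity $\mu$. The buyer discounts at rate $\gamma>0$. Equivalently, the sequence stops at an independent exponential time $T_\gamma$ of rate $\gamma$, and $N=\mu/\gamma$ is the expected number of auctions.

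A bid $b$ wins with probability $q(b)$ and costs $p(b)\ge0$ in expectation, independently of the past. The buyer may abstain, in which case $q=p=0$. For $v\in\RR$, set
\[
U(v,b)=q(b)v-p(b),\qquad \pi(v)=\max_b U(v,b).
\]
We assume that the maximum is attained at a bid $\beta(v)$ that is measurable in $v$. This covers second price, first price and all-pay auctions and posted prices, with any competition, when ties go to the buyer. The function $\pi$ is non-negative, non-decreasing and $1$-Lipschitz. We say that the \emph{items are free} if the buyer can win any auction at no cost, as in a second price auction without competition.

A \emph{history} is a sequence $a=(a_1\le a_2\le\cdots)$ in $[0,\infty]$ with finitely many finite entries. The entry $a_m$ is the age of the $m$-th most recent win, and is infinite if there is no such win. We write $a(t)$ for the history just before time $t$. Initially, all entries are infinite. The value of an item is $k(a)$, where $k$ is a \emph{fatigue function}: a Borel function with values in a bounded interval $[0,\bar k]$ such that
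\[
a_m\le a'_m\ \text{ for all } m\quad\Longrightarrow\quad k(a)\le k(a').
\]
We say that $k$ has \emph{memory} $M$ if it depends only on $a_1,\dots,a_M$. The case $M=\infty$ is allowed, and the values of~\cite{HGC} have $M=1$. We say that $k$ has \emph{window} $R$ if it is unchanged when the ages $a_m\ge R$ are replaced by $\infty$.

A policy $\cP$ chooses the bid $b_n$ from $T_1,\dots,T_n$, the past outcomes and private randomness. Its payoff and the optimal payoff are
\[
V(\cP)=\EE\sum_{n\ge1}e^{-\gamma T_n}\,U\big(k(a(T_n)),b_n\big),\qquad V^\star=\sup_{\cP}V(\cP).
\]
The positive terms have expected sum at most $N\bar k$, so these quantities are well defined. A policy is \emph{$(1-\varepsilon)$-optimal} if $V(\cP)\ge(1-\varepsilon)V^\star$.

For $\lambda\ge1$ and $\zeta\ge0$, define $V_{\lambda,\zeta}(\cP)$ and $V^\star_{\lambda,\zeta}$ in the same way, with the heavier discount $e^{-\lambda\gamma T_n-\zeta(n-1)}$.

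\begin{lemma}[Restart]
\label{lem:restart}
We have $V^\star\le(\lambda+N\zeta)V^\star_{\lambda,\zeta}$. Moreover, the auctions after a fixed time $t$ contribute at most $e^{-\gamma t}V^\star$ to the payoff of any policy.
\end{lemma}

\section{Near-optimal bid}
\label{sec:optimal}
We first compress the history into a \emph{sketch} of logarithmic size, which can be updated without the history (Lemmas~\ref{lem:marks} and~\ref{lem:sketch}). Dynamic programming on sketches gives Theorem~\ref{th:algo}. Theorem~\ref{th:lower} shows that its exponent is nearly optimal.

\subsection{A sketch of the history}
Fix an integer $K\ge2$. Let $2^{\nu(y)}$ be the largest power of two that divides $y$. For an integer $x\ge0$, define the set of \emph{marks}
\[
D(x)=\big\{y\in\{1,\dots,x\}:\ x-y<2K\,2^{\nu(y)}\big\}.
\]
For $1\le y\le x$, let $\up{y}{x}$ be the smallest element of $D(x)$ that is at least $y$. It exists because $x\in D(x)$.

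\begin{lemma}
\label{lem:marks}
We have $D(x+1)\subseteq D(x)\cup\{x+1\}$ and $\up{y}{x}-y\le(x-y)/K$. For each integer $L\ge1$, at most $K(2+\log_2L)$ elements of $D(x)$ exceed $x-L$.
\end{lemma}

Divide time into slots of length $h$, where slot $z$ is $((z-1)h,zh]$. A \emph{slot policy} chooses a bid at the start of each slot. It submits this bid in the first auction of the slot, if there is one, and abstains in the others. Suppose that, after $z$ slots, it has won in slots $z_1<\dots<z_n$. Its sketch is
\[
\sigma=\Big(z,\ n,\ \big(\up{z_i}{z}\big)_{i\in D(n),\ i>n-M}\Big).
\]
The marks are used twice: they select the wins to be remembered, and they round the dates of these wins. Both sets of marks are determined by $(z,n)$, so we only need to store a non-decreasing map from one to the other.

We decode $\sigma$ into a history $\hat a(\sigma)$ as follows. For $m\le\min(n,M)$, let
\[
\hat a_m=h\big(z-\up{z_i}{z}\big),\qquad\text{where } i=\up{n+1-m}{n}.
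\]
The other entries are infinite.

\begin{lemma}
\label{lem:sketch}
\leavevmode
\begin{enumerate}
\item[(a)] The sketch after the next slot is a function $\sigma^w$ of $\sigma$ and of the number $w\in\{0,1\}$ of wins in that slot.
\item[(b)] For $m\le\min(n,M)$ and $m'=m-\lfloor(m-1)/K\rfloor$,
\[
(1-1/K)\,h\,(z-z_{n+1-m'})\le\hat a_m\le h\,(z-z_{n+1-m}).
\]
\item[(c)] The number of sketches with $z\le Z$ is at most
\[
(Z+1)^2\min\big\{(4Z)^{2K},\ e^2Z^{3/2}(4M)^{K\log_2(K+1)}\big\}.
\]
\end{enumerate}
\end{lemma}

\subsection{Algorithm}
Given $\varepsilon$, set
\begin{gather*}
K=\lceil5/\varepsilon\rceil,\qquad h=\frac1{K(\mu+\gamma)},\qquad Z=\lceil K(1+N)\ln K\rceil,\\
\omega=\int_0^h\mu e^{-(\mu+\gamma)t}\,\dd t,\qquad \chi=e^{-\gamma h}(1-e^{-\mu h}).
\end{gather*}
Algorithm~\ref{algo} plans as if the decoded history were the true one. A \emph{step} is an elementary operation on real numbers, an evaluation of $k$, or an evaluation of the pair $(\beta,\pi)$.

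\begin{algorithm}
\caption{Planning on sketches}\label{algo}
\begin{algorithmic}[1]
\State List the sketches reachable from the empty sketch in at most $Z$ slots
\State $W(\sigma)\leftarrow0$ for each sketch $\sigma$ with first component $Z$
\For{$z=Z-1,\dots,0$ and each sketch $\sigma$ with first component $z$}
\State $v(\sigma)\leftarrow k(\hat a(\sigma))+\frac{\chi}{\omega}\big(W(\sigma^1)-W(\sigma^0)\big)$
\State $W(\sigma)\leftarrow e^{-\gamma h}W(\sigma^0)+\omega\,\pi(v(\sigma))$
\EndFor
\State \Return the slot policy that bids $\beta(v(\sigma))$ and abstains after slot $Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Algorithm]
\label{th:algo}
For every fatigue function and every $0<\varepsilon\le1/2$, Algorithm~\ref{algo} returns a $(1-\varepsilon)$-optimal policy in
\[
\big((1+N)/\varepsilon\big)^{O(1/\varepsilon)}
\]
steps. The policy is a lookup table, indexed by a state of $O(\varepsilon^{-1}\log((1+N)/\varepsilon))$ bits. If $k$ has finite memory $M$, the number of steps is also at most $(1+N)^4(2M)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. All implied constants are absolute.
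\end{theorem}

The idea of the proof is as follows. By Lemma~\ref{lem:sketch}(b), the sketch makes the past wins look slightly too recent and slightly too numerous. A buyer can cancel the first error by playing an optimal policy in slow motion, and the second by giving up every $K$-th win. Each correction costs a fraction $O(1/K)$ of the \emph{profit}, because it acts on values and payments alike.

When old wins are forgotten, the complexity does not depend on the discount rate.

\begin{corollary}
\label{cor:window}
If $k$ has a known window $R>0$, then for every $\gamma>0$ and $0<\varepsilon\le1/2$, a randomized $(1-\varepsilon)$-optimal policy can be computed in $((1+\mu R)/\varepsilon)^{O(1/\varepsilon)}$ steps.
\end{corollary}

\subsection{Lower bound}
A \emph{query algorithm} knows $\mu$, $\gamma$ and the auction. It evaluates $k$ at histories of its choice, possibly adaptively and at random. It then outputs a policy, which has no further access to $k$. Algorithm~\ref{algo} is of this kind.

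\begin{theorem}
\label{th:lower}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-12}$, and let the items be free. Suppose that, for every fatigue function, a query algorithm outputs a $(1-\varepsilon)$-optimal policy with probability at least $2/3$. Then, in the worst case, it makes at least
\[
N^{c/(\varepsilon\ln(1/\varepsilon))}
\]
queries.
\end{theorem}

In this range, the bound of Theorem~\ref{th:algo} reads $N^{O(1/\varepsilon)}$. As is usual for oracle lower bounds (see for instance~\cite{NW}), the proof hides a small bonus in an otherwise uninformative instance. The work is to build a fatigue function for which all sufficiently frequent schedules earn nearly the same payoff, and a schedule whose typical history carries $\Omega(1/\varepsilon)$ secret bits at each of many time scales.

\section{Shading strategy}
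\label{sec:shading}
A policy is \emph{value-based} if each bid is drawn afresh from a distribution that depends only on the current value $k(a)$. It describes a bidder with a perfect value predictor, followed by an arbitrary stationary bidding module.

The multiplicative shading $b=\alpha k(a)$ of~\cite{HGC} is value-based, but it has no constant guarantee for general fatigue, even when $M=1$. Take free items, with $k=\mu^{-2}$ if $a_1<1$ and $k=1$ otherwise. A multiplier wins all the auctions or none, so in the long run it earns at most $\mu^{-1}+\mu e^{-\mu}$ per unit of time. Waiting until $a_1\ge1$ earns $\mu/(1+\mu)$.

We use \emph{additive} shading instead. For $\delta\ge0$, let $V_\delta$ be the payoff of the policy that bids $\beta(k(a)-\delta)$, and let $\Vsh=\sup_{\delta\ge0}V_\delta$. In a second price auction, this policy bids $k(a)-\delta$, and abstains when this number is negative.

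\subsection{General guarantee}
The next lemma says that if no additive shading earns much, then a history can only be valuable if it takes a long time to build. For a history $a$ with $n$ finite entries, set
\[
s(a)=\max_{1\le m\le\min(n,M)}\frac{a_m}{m},\qquad
\kappa(a)=s(a)+\frac{\one\{n<M\}}{\gamma(n+1)},
\]
with $s(a)=0$ if $n=0$.

\begin{lemma}
\label{lem:charge}
For every $g>\gamma\Vsh$ and every history $a$, we have $\mu\,\pi\big(k(a)-g\kappa(a)\big)\le g$.
\end{lemma}

The proof splits the payoff into a threshold and a surplus, as in Samuel-Cahn's prophet inequality~\cite{SC}. The quantity $s(a)$ is the one-sided Hardy--Littlewood maximal function~\cite{HL} of the gaps between wins. This maximal operator is not bounded on $\ell^1$ uniformly in $M$, which is the source of the logarithm below.

\begin{theorem}
\label{th:shading}
Let $k$ be a fatigue function with memory $M\le\infty$.
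\begin{enumerate}
\item[(a)] $V^\star\le\big(1+2\min\{H_M,\ln(1+N)\}\big)\Vsh$.
\item[(b)] If $M<\infty$, then $V^\star\le(1+H_M)\Vsh+M\bar k$.
\item[(c)] If $M<\infty$ and $k$ is concave on $\{0\le a_1\le\dots\le a_M<\infty\}$, then $V^\star\le2\Vsh+M\bar k$.
\end{enumerate}
\end{theorem}

\subsection{Special case: a frequency counter}
The harmonic loss already occurs for a predictor that uses a single counter. Let $n_a(\ell)=\#\{m:a_m<\ell\}$ be the number of wins in the last $\ell$ units of time.

\begin{theorem}
\label{th:tight}
Let the items be free, let $M<\infty$, and consider the fatigue function with memory $M$ given by
\[
k(a)=\frac{\one\{n_a(1)<M\}}{1+n_a(1)}.
\]
Every value-based policy has payoff at most $1/\gamma+e^\mu$, while
\[
V^\star\ge\frac{H_M}{e^{\gamma(1+M/\mu)}-1}.
\]
\end{theorem}

The planner in this example \emph{pulses}: he buys $M$ items in a row, then waits until they are forgotten. Pulsing is a classical topic in marketing~\cite{MM}. A value-based policy cannot sustain it, because the same values occur during the burst and during the recovery.

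\subsection{Long-run cost of not planning}
Multiply the payoffs by $\gamma$ and take lower limits as $\gamma\to0$, allowing the policies to depend on $\gamma$. We call the results \emph{long-run payoffs}. The additive terms $M\bar k$ and $e^\mu$ vanish. Letting $\mu\to\infty$ afterwards in Theorem~\ref{th:tight} gives the following.

\begin{corollary}
Fix $M<\infty$. The largest fraction of the optimal long-run payoff that value-based policies achieve on every instance with memory $M$ lies between $1/(1+H_M)$ and $1/H_M$. The same holds for additive shading.
\end{corollary}

\section{Conclusion}
With Poisson arrivals and stationary competition, monotonicity in the ages is enough to plan near-optimally in time polynomial in the expected number of auctions. It is also enough to bound the cost of not planning by a logarithm, and this logarithm is attained.

Two gaps remain: a factor $\log(1/\varepsilon)$ between the exponents of Theorems~\ref{th:algo} and~\ref{th:lower}, and the difference between $H_M$ and $1+H_M$. The table built by Algorithm~\ref{algo} is too large for direct use, and Theorem~\ref{th:lower} shows that a much faster method must exploit more structure in the value. It would be useful to identify such structure, and to treat arrival rates that vary over time.

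\clearpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section*{Proofs for Section~\ref{sec:model}}

\subsection*{Lemma~\ref{lem:restart}}
\begin{proof}
Fix a policy. Conditionally on the past at a stopping time $S$, the future auctions occur at times $S+T'_n$, where $(T'_n)$ is a fresh Poisson process, and the continuation of the policy is itself a policy. Erasing the wins up to $S$ can only raise the values, and hence each term $U$. Taking $S=t$ proves the second claim.

For the first claim, cut the time axis at $0$, at the points of an independent Poisson process of intensity $(\lambda-1)\gamma$, and just after each auction independently with probability $1-e^{-\zeta}$. The policy does not see the cuts. Given the arrivals and the play, the $n$-th auction after a cut $S$ precedes the next cut with probability $e^{-(\lambda-1)\gamma T'_n-\zeta(n-1)}$. Hence the auctions between $S$ and the next cut contribute at most $e^{-\gamma S}V^\star_{\lambda,\zeta}$ in conditional expectation. We conclude with
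\[
\EE\sum_{\text{cuts }S}e^{-\gamma S}=1+(\lambda-1)+N(1-e^{-\zeta})\le\lambda+N\zeta.\qedhere
\]
\end{proof}

\section*{Proofs for Section~\ref{sec:optimal}}

\subsection*{Lemma~\ref{lem:marks}}
\begin{proof}
The inclusion follows from the definition.

Let $r=x-y$. If $r<2K$, then $y\in D(x)$. Otherwise, choose $j$ with $K2^j\le r<K2^{j+1}$, and let $y'$ be the least multiple of $2^j$ that is at least $y$. Then $y'-y<2^j\le r/K$, so $y'\le x$. Also $x-y'\le r<2K2^j$, so $y'\in D(x)$.

For each $j$, a run of $2K2^j$ consecutive integers contains exactly $K$ odd multiples of $2^j$. So $D(x)$ has at most $K(1+\log_2L)$ elements with $2^{\nu(y)}\le L$. Among $L$ consecutive integers, at most one is divisible by a power of two larger than $L$.
\end{proof}

\subsection*{Lemma~\ref{lem:sketch}}
\begin{proof}
(a) The inclusion in Lemma~\ref{lem:marks} gives $\up{y}{z+1}=\up{\up{y}{z}}{z+1}$ for $y\le z$. So the stored dates can be rounded again without knowing the true ones. After a win, the same inclusion shows that the only index to be added is $n+1$, and its date is $z+1$.

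(b) Let $i=\up{n+1-m}{n}$. Lemma~\ref{lem:marks} gives $n+1-m\le i\le n+1-m'$ and
\[
(1-1/K)(z-z_i)\le z-\up{z_i}{z}\le z-z_i.
\]
The claim follows because $z_i$ increases with $i$.

(c) Given $(z,n)$, the sketch is a non-decreasing map from a set of at most $A_1=\lfloor K(2+\log_2\min(M,Z))\rfloor$ indices to a set of at most $A_2=\lfloor K(2+\log_2Z)\rfloor$ dates. There are at most $\binom{A_1+A_2}{A_1}$ such maps, and each can be written as a lattice path with at most $A_1+A_2$ bits. This binomial coefficient is at most $2^{A_1+A_2}\le(4Z)^{2K}$. By the binomial theorem, it is also at most
\[
K^{A_1}(1+1/K)^{A_1+A_2}\le(K+1)^{A_1}e^{A_2/K}\le(4M)^{K\log_2(K+1)}e^2Z^{3/2}.\qedhere
\]
\end{proof}

\subsection*{Theorem~\ref{th:algo}}
\begin{proof}
Each sketch is processed in a number of steps polynomial in $K$, $\log Z$ and $\min(M,Z)$. The bounds on steps and bits therefore follow from Lemma~\ref{lem:sketch}. It remains to prove near-optimality.

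\smallskip
\emph{Step 1: the surrogate problem.}
Define the \emph{surrogate payoff} of a slot policy by replacing the true value with $k(\hat a(\sigma))$, where $\sigma$ is the sketch at the start of the current slot. During slot $z+1$, the $m$-th most recent earlier win has age at least $h(z-z_{n+1-m})$. By Lemma~\ref{lem:sketch}(b), each surrogate term is thus at most the corresponding true term.

Seen from the start of a slot, bidding $b$ and then collecting $W$ gives the surrogate payoff
\begin{multline*}
\omega\,U\big(k(\hat a(\sigma)),b\big)+e^{-\gamma h}W(\sigma^0)+\chi\,q(b)\big(W(\sigma^1)-W(\sigma^0)\big)\\
=e^{-\gamma h}W(\sigma^0)+\omega\,U(v(\sigma),b).
\end{multline*}
By backward induction, Algorithm~\ref{algo} maximizes the surrogate payoff over all slot policies that stop after slot $Z$, including those that randomize and use the whole past. It suffices to exhibit one whose surrogate payoff is at least $(1-\varepsilon)V^\star$, up to an arbitrarily small error.

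\smallskip
\emph{Step 2: slow motion.}
Let $\lambda=K/(K-1)$ and $\zeta=2\gamma h$. Fix any policy $\cP$. We build a slot policy, with infinite horizon for now, that runs $\cP$ on \emph{virtual} auctions.

Virtual auction $j$ is attached to a slot $S_j$, with $S_0=0$. After slot $S_{j-1}$, the buyer skips one slot. He then examines the following slots until one is selected. A slot is selected if it contains an auction and a private coin of bias $(1-e^{-\mu h/\lambda})/(1-e^{-\mu h})$ succeeds. The number $G_j$ of examined slots is geometric with parameter $1-e^{-\mu h/\lambda}$. This is the law of $\lceil\lambda E/h\rceil$ for an exponential variable $E$ of rate $\mu$. Draw $E_j$ from the law of $E$ conditioned on $\lceil\lambda E/h\rceil=G_j$, and set
\[
S_j=S_{j-1}+1+G_j,\qquad \tilde T_j=E_1+\dots+E_j.
\]
The virtual times $\tilde T_j$ form a Poisson process of intensity $\mu$. Since $\lambda E_j\le hG_j\le\lambda E_j+h$, we have
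\begin{equation}
\label{eq:times}
hS_j\le\lambda\tilde T_j+2jh,\qquad h(S_j-1-S_i)\ge\lambda(\tilde T_j-\tilde T_i)\quad(i<j).
\end{equation}
The coin and the candidate value of $E_j$ can be drawn at the start of each examined slot, and discarded if that slot is not selected. So the bids below are chosen at the start of the slot, as required.

\smallskip
\emph{Step 3: giving up every $K$-th win.}
Draw $J$ uniformly from $\{0,\dots,K-1\}$ at time $0$. At virtual auction $j$, let $a^j$ be the virtual history, $b_j$ the bid of $\cP$, and $U_j=U(k(a^j),b_j)$. If $U_j<0$, or if the number of earlier virtual wins is congruent to $J$ modulo $K$, the buyer abstains and draws the virtual outcome privately, with winning probability $q(b_j)$. Otherwise he submits $b_j$ and reports the real outcome to $\cP$. He abstains in all other auctions.

For every value of $J$, the virtual process has the law of a run of $\cP$. Hence it is independent of $J$, and so are the slots $S_j$, which it determines. Every real win is a virtual win, and among any $K$ consecutive virtual wins at least one is not real.

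\smallskip
\emph{Step 4: the decoded history dominates the virtual one.}
Consider virtual auction $j$. Let $z=S_j-1$, and let $n$ be the number of real wins so far. We claim that $\hat a_m\ge a^j_m$ for all $m$. This is clear when $\hat a_m=\infty$, so let $m\le\min(n,M)$, and let $m'$ be as in Lemma~\ref{lem:sketch}(b).

Suppose that the $m'$-th most recent real win is the $r$-th most recent virtual win. By Step~3, $m'\le r-\lfloor r/K\rfloor$. The right-hand side is non-decreasing in $r$ and equals $m'-1$ at $r=m-1$. Therefore $r\ge m$. Lemma~\ref{lem:sketch}(b) and~\eqref{eq:times} now give
\[
\hat a_m\ge(1-1/K)\,h\,(z-z_{n+1-m'})\ge(1-1/K)\,\lambda\,a^j_r=a^j_r\ge a^j_m.
\]

\smallskip
\emph{Step 5: the payoff.}
By Step~4, whenever $b_j$ is submitted, its surrogate utility is at least $U_j\ge0$. Averaging over $J$ and using~\eqref{eq:times}, the surrogate payoff is at least
\[
(1-1/K)\,\EE\sum_je^{-\gamma hS_j}\max(U_j,0)\ \ge\ (1-1/K)\,e^{-\zeta}\,V_{\lambda,\zeta}(\cP).
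\]
By Step~1 and Lemma~\ref{lem:restart}, stopping after slot $Z$ removes at most $e^{-\gamma hZ}V^\star\le V^\star/K$. Take the supremum over $\cP$ and apply Lemma~\ref{lem:restart} again. Since $\lambda+N\zeta\le\lambda e^{N\zeta}$ and $(1+N)\zeta=2/K$, the output of Algorithm~\ref{algo} earns at least
\[
\big((1-1/K)^2e^{-2/K}-1/K\big)V^\star\ge(1-5/K)V^\star\ge(1-\varepsilon)V^\star.\qedhere
\]
\end{proof}

\subsection*{Corollary~\ref{cor:window}}
\begin{proof}
It is enough to reach the ratio $1-2\varepsilon$. Let $\gamma'=\varepsilon/R$. If $\gamma\ge\gamma'$, then $N\le\mu R/\varepsilon$ and Theorem~\ref{th:algo} applies directly.

Otherwise, apply Theorem~\ref{th:algo} with discount rate $\gamma'$, and let $V'$ be the payoff of the resulting policy at that rate. Lemma~\ref{lem:restart}, with $\lambda=\gamma'/\gamma$ and $\zeta=0$, gives $V'\ge(1-\varepsilon)(\gamma/\gamma')V^\star$. Run this policy for an independent exponential time of rate $\gamma'-\gamma$, abstain for a time $R$, and start again. At rate $\gamma$, each cycle is worth $V'$ from its start, and its expected discount factor is
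\[
(1-\gamma/\gamma')e^{-\gamma R}\ge1-(1+\varepsilon)\gamma/\gamma'.
\]
The total payoff is at least $\frac{\gamma'V'}{(1+\varepsilon)\gamma}\ge\frac{1-\varepsilon}{1+\varepsilon}V^\star\ge(1-2\varepsilon)V^\star$.
\end{proof}

\subsection*{Theorem~\ref{th:lower}}
\begin{proof}
In this proof, set
\[
K=\Big\lfloor\frac1{1024\,\varepsilon}\Big\rfloor,\quad B=2K,\quad
\eta=\frac1{64B},\quad d=\Big\lfloor\frac{\ln N}{12\ln B}\Big\rfloor,\quad \Lambda=B^{d+1}.
\]
Then $\eta\ge8\varepsilon$, $d\ge1$ and $N\ge B^{12d}$. By the choice of $\varepsilon_0$, we may assume that $K$ exceeds any absolute constant. By changing the unit of time, we may assume that $\gamma=B^{-d-3}$.

\smallskip
\emph{Step 1: a family of fatigue functions.}
The \emph{profile} of a history $a$ is the vector $x(a)\in[0,1]^{dK}$ with coordinates
\[
x_{ij}(a)=\min\Big\{1,\frac{n_a(jB^i)}{B^{3i+1}}\Big\},\qquad1\le i\le d,\quad 1\le j\le K,
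\]
where $n_a(\ell)=\#\{m:a_m<\ell\}$. We use the norm $\|x\|=\frac1{dK}\sum_{i,j}|x_{ij}|$ and the associated distance. Let $a^+=(0,a_1,a_2,\dots)$, and let $a+u$ be the history with all ages shifted by $u$. For a continuous, coordinatewise non-increasing function $\varphi:[0,1]^{dK}\to[0,2]$, define
\[
k_\varphi(a)=\int_0^\infty e^{-\gamma u}\big(\|x(a^++u)\|-\|x(a+u)\|\big)\dd u+\int_0^{\min(a_1,1)}\varphi\big(x(a-u)\big)\dd u.
\]
The first term is the average over $(i,j)$ of
\[
B^{-3i-1}\int_0^{jB^i}e^{-\gamma u}\,\one\{a_{B^{3i+1}}+u\ge jB^i\}\,\dd u,
\]
so it is non-decreasing in $a$ and lies in $[0,1]$. The second term is non-decreasing in $a$ and lies in $[0,2]$. Thus $k_\varphi$ is a fatigue function bounded by $3$.

Take any locally finite sequence of win times $t_1\le t_2\le\cdots$, with ties processed in order, and let $x(t)$ be the profile at time $t$. Let $\Sigma$ be the sum of the discounted values of these wins. The first terms telescope to $\int_0^\infty e^{-\gamma t}\|x(t)\|\dd t$. For $n\ge2$, the second term of win $n$ is the integral of $\varphi(x(t))$ over $(\max(t_{n-1},t_n-1),t_n)$. These intervals are disjoint, so
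\begin{equation}
\label{eq:upper}
\Sigma\le2+\int_0^\infty e^{-\gamma t}\big(\|x(t)\|+\varphi(x(t))\big)\dd t.
\end{equation}
If there is a win at every integer $t\ge0$, the intervals cover almost all of $\RR_+$, and
\begin{equation}
\label{eq:lower}
\Sigma\ge e^{-\gamma}\int_0^\infty e^{-\gamma t}\big(\|x(t)\|+\varphi(x(t))\big)\dd t.
\end{equation}
The reference instance $k_0$ uses $\varphi_0(x)=1-\|x\|$, for which both integrals equal $1/\gamma$.

\smallskip
\emph{Step 2: a hidden schedule.}
Let $\theta=(\theta_{i,r})$ be independent fair bits, indexed by $1\le i\le d$ and by $r$ modulo $K$. The hidden schedule has one win at each integer $t\ge0$. In addition, for each \emph{level} $i$ and each integer $r\ge0$, it has $B^{3i}\theta_{i,r}$ wins at time $rB^i$. Its profile is constant on each interval $(z,z+1)$ with $z$ an integer. Call this profile $y_\theta(z)$.

Level $i$ is \emph{clear} at $z\ge0$ if $(z\bmod B^{i+1})\ge KB^i$, that is, if the digit of $B^i$ in the base $B$ expansion of $z$ is at least $B/2$. Call $z$ \emph{good} if at least $d/2$ levels are clear. Goodness is $\Lambda$-periodic, and by symmetry of the digits at least half of each period is good. Let
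\[
Y_\theta=\{y_\theta(z):z\text{ good}\},\qquad
\varphi_\theta(x)=1-\|x\|+\max\{0,\eta-\dist(x,Y_\theta)\}.
\]
The last term is $1$-Lipschitz for $\|\cdot\|$, so $\varphi_\theta$ is non-increasing. Let $k_\theta$ be the corresponding fatigue function, and $V^\star_\theta$ its optimal payoff. Since $y_\theta(z+\Lambda)=y_\theta(z)$ for $z\ge\Lambda$, the good $z<2\Lambda$ already give all of $Y_\theta$.

\smallskip
\emph{Step 3: the bonus is hard to find.}
We show that, for every fixed $x$,
\begin{equation}
\label{eq:rare}
\Pr_\theta\big(\dist(x,Y_\theta)<\eta\big)\le e^{-dK/32}.
\end{equation}
Set $\Delta_{ij}(x)=B(x_{ij}-x_{i,j-1})$, with $x_{i0}=0$. Fix a good $z$ and a level $i$ that is clear at $z$. The integers in $(z-KB^i,z]$ are positive and none is a multiple of $B^{i+1}$, so they carry no win of a higher level. Split them into $K$ consecutive blocks of length $B^i$. Each block contains exactly one time $rB^i$, and the $K$ values of $r$ are distinct modulo $K$. The number of other wins in a block is at most
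\[
\sum_{l=0}^{i-1}B^{3l}B^{i-l}\le\frac{B^{3i}}{B^2-1}\le\frac{B^{3i}}4.
\]
In particular, the truncation at $1$ in the profile is not reached. Hence $\Delta_{ij}(y_\theta(z))\in[\theta_{i,r},\theta_{i,r}+1/4]$, where $r=\lfloor z/B^i\rfloor-j+1$.

Guess that this bit equals $\one\{\Delta_{ij}(x)\ge1/2\}$. A wrong guess implies $|\Delta_{ij}(x)-\Delta_{ij}(y_\theta(z))|\ge1/4$. On the other hand, if $\|x-y_\theta(z)\|<\eta$, then
\[
\sum_{i,j}\big|\Delta_{ij}(x)-\Delta_{ij}(y_\theta(z))\big|<2B\,dK\,\eta=dK/32,
\]
so fewer than $dK/8$ guesses are wrong. The guesses do not depend on $\theta$, and they concern at least $dK/2$ distinct fair bits. By Hoeffding's inequality, this event has probability at most $e^{-dK/16}$. A union bound over $z<2\Lambda$ gives~\eqref{eq:rare} for large $K$.

For a fixed history $a$, each coordinate of $x(a-u)$ is monotone in $u$. So this profile takes at most $1+dKB^{3d+1}\le B^{6d}$ values. For large $K$, we deduce that
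\begin{equation}
\label{eq:query}
\Pr_\theta\big(k_\theta(a)\ne k_0(a)\big)\le B^{6d}e^{-dK/32}\le e^{-dK/64}.
\end{equation}

\smallskip
\emph{Step 4: a buyer who knows $\theta$ collects the bonus.}
Let $(t_n)$ be the hidden schedule. The intervals $(z,z+1)$ with $z$ good have total discounted length at least $e^{-\gamma\Lambda}/(2\gamma)$. Since $\gamma\Lambda=B^{-2}$, inequality~\eqref{eq:lower} gives
\[
\gamma\Sigma\ge e^{-2\gamma\Lambda}(1+\eta/2)\ge1+\eta/2-4B^{-2}.
\]
The buyer imitates this schedule, with $t_0=0$: after win $n-1$, he waits for a time $t_n-t_{n-1}$ and then wins the next auction. At each win, all ages are at least those of the schedule, and hence so is the value. Win $n$ is delayed by a sum of $n$ independent exponential times of rate $\mu$. This multiplies its expected discount by $(N/(1+N))^n\ge1-n/N$. The schedule has at most $2B^{3d}$ wins at each integer, so the loss is at most
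\[
\frac3N\sum_nne^{-\gamma t_n}\le\frac{12B^{6d}}N\sum_{z\ge0}(z+1)e^{-\gamma z}\le\frac{48B^{6d}}{N\gamma^2}\le\frac{48B^{-2}}\gamma.
\]
Thus $\gamma V^\star_\theta\ge1+\eta/2-52B^{-2}\ge1+\eta/3$ for every $\theta$, when $K$ is large.

\smallskip
\emph{Step 5: conclusion.}
Fix a policy $\cP$ that does not depend on $\theta$. By~\eqref{eq:upper}, its payoff under $k_\theta$ satisfies $\gamma V(\cP)\le1+2\gamma+\eta F(\theta)$, where
\[
F(\theta)=\gamma\,\EE\int_0^\infty e^{-\gamma t}\,\one\{\dist(x(t),Y_\theta)<\eta\}\,\dd t.
\]
By~\eqref{eq:rare} and Markov's inequality, $F(\theta)\le1/12$ except with probability at most $12e^{-dK/32}$. When $F(\theta)\le1/12$, we have
\[
\gamma V(\cP)\le1+\eta/6<(1-\eta/8)(1+\eta/3)\le(1-\varepsilon)\gamma V^\star_\theta.
\]

Now take a query algorithm that makes at most $Q$ queries, and fix its random seed. By~\eqref{eq:query}, its run on $k_\theta$ coincides with its run on $k_0$ except with probability at most $Qe^{-dK/64}$. Averaging over the seed, its success probability on a random $k_\theta$ is at most $Qe^{-dK/64}+12e^{-dK/32}$. Hence $Q\ge\frac12e^{dK/64}$. Since $d\ge\ln N/(24\ln B)$, this is at least $N^{c/(\varepsilon\ln(1/\varepsilon))}$ for an absolute constant $c>0$.
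\end{proof}

\section*{Proofs for Section~\ref{sec:shading}}
We write $t_1<t_2<\cdots$ for the times of the wins. Terms that involve a win that never occurs are zero.

\subsection*{Lemma~\ref{lem:charge}}
\begin{proof}
Let $s=s(a)$ and $\delta=g\kappa(a)$. Run additive shading with parameter $\delta$. Let $a'=a(T_\gamma)$ be its history at the terminal time, and let $r=\EE\sum_ie^{-\gamma t_i}$ be its expected number of wins before $T_\gamma$. We have $U(v,\beta(v-\delta))=\delta\,q(\beta(v-\delta))+\pi(v-\delta)$. The compensation formula for the Poisson process therefore gives
\begin{equation}
\label{eq:split}
\gamma V_\delta=\gamma\delta r+\mu\,\EE\,\pi\big(k(a')-\delta\big).
\end{equation}

We bound the probability that $k(a')<k(a)$. Imagine that each win brings a job of length $s$ to a single server, who processes the jobs in order and never idles while one is waiting. If $a'_m<ms$ for some $m$, then $m$ jobs have arrived in a time shorter than $ms$, and the server is busy at $T_\gamma$. Job $i$ is served during an interval of length $s$ that starts no earlier than $t_i$. Hence
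\[
\Pr\big(a'_m<ms\text{ for some }m\big)\le\EE\sum_i\gamma s\,e^{-\gamma t_i}=\gamma sr.
\]
If $n<M$, we also exclude the event that there are more than $n$ wins before $T_\gamma$. By Markov's inequality, it has probability at most $r/(n+1)$. Outside these events, $a'_m\ge a_m$ for all $m\le M$, so $k(a')\ge k(a)$.

The excluded events have total probability at most $y=\gamma r\kappa(a)$. By~\eqref{eq:split},
\[
g>\gamma V_\delta\ge gy+\max(1-y,0)\,\mu\,\pi\big(k(a)-\delta\big).
\]
This forces $y<1$. Subtracting $gy$ and dividing by $1-y$ proves the lemma.
\end{proof}

\subsection*{Theorem~\ref{th:shading}}
\begin{proof}
Fix a policy $\cP$ and $g>\gamma\Vsh$. In each part, we conclude by letting $g$ decrease to $\gamma\Vsh$. Set
\[
\rho=\frac{N}{1+N},\qquad L=\sum_{l=1}^M\frac{\rho^l}{l}\le\min\{H_M,\ln(1+N)\}.
\]

(a) By Lemma~\ref{lem:charge}, for every history $a$ and every bid $b$,
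\begin{equation}
\label{eq:charge}
U(k(a),b)\le g/\mu+q(b)\,g\,\kappa(a).
\end{equation}
Summing over the auctions gives
\[
V(\cP)\le\frac g\gamma+g\,\EE\sum_ie^{-\gamma t_i}s(a(t_i))+\frac g\gamma\sum_{i=1}^M\frac{\EE\,e^{-\gamma t_i}}{i}.
\]
Since $t_i\ge T_i$, the last sum is at most $L$.

For the middle term, set $a_0=0$ and note that $a_m/m\le\sum_{l\le m}(a_l-a_{l-1})/l$. At win $i>l$, we have $a_l-a_{l-1}=t_{i-l+1}-t_{i-l}$. Therefore
\[
\sum_ie^{-\gamma t_i}s(a(t_i))\le\sum_{l=1}^M\frac1l\sum_{j\ge1}(t_{j+1}-t_j)\,e^{-\gamma t_{j+l}}.
\]
For $u\in(t_j,t_{j+1})$, the time $t_{j+l}$ is that of the $l$-th win after $u$. It is at least the time $T_l(u)$ of the $l$-th auction after $u$. So the inner sum is at most $\int_0^\infty e^{-\gamma T_l(u)}\dd u$, whose expectation is $\rho^l/\gamma$. We obtain
\begin{equation}
\label{eq:maximal}
\EE\sum_ie^{-\gamma t_i}s(a(t_i))\le L/\gamma,
\end{equation}
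and hence $V(\cP)\le(1+2L)g/\gamma$.

(b) As long as there are fewer than $M$ past wins, use the bound $U(k(a),b)\le q(b)\bar k$. These auctions contribute at most $M\bar k$. Afterwards $\kappa(a)=s(a)$, and~\eqref{eq:charge} and~\eqref{eq:maximal} bound the remaining contribution by $(1+H_M)g/\gamma$.

(c) Let $v_0=\sup_{s\ge0}\big(k(s,2s,\dots,Ms)-gs\big)$, which lies in $[0,\bar k]$. Lemma~\ref{lem:charge} and the continuity of $\pi$ give $\mu\pi(v_0)\le g$.

Let $n$ be the number of wins before $T_\gamma$, and suppose that $n>M$. For $m\le M$, we have $\sum_{i=M+1}^n(t_i-t_{i-m})\le mT_\gamma$. So the average of $(a_1,\dots,a_M)$ over the wins $M+1,\dots,n$ is at most $(s,2s,\dots,Ms)$, where $s=T_\gamma/(n-M)$. By concavity and monotonicity,
\[
\sum_{i=1}^nk(a(t_i))\le M\bar k+(n-M)(v_0+gs)\le M\bar k+nv_0+gT_\gamma.
\]
The final bound also holds when $n\le M$. Taking expectations and subtracting the payments,
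\[
V(\cP)\le M\bar k+\frac g\gamma+\EE\sum_je^{-\gamma T_j}U(v_0,b_j)\le M\bar k+\frac g\gamma+N\pi(v_0)\le M\bar k+\frac{2g}\gamma.\qedhere
\]
\end{proof}

\subsection*{Theorem~\ref{th:tight}}
\begin{proof}
Consider the policy that wins $M$ consecutive auctions, abstains for one unit of time, and repeats. The $m$-th win of a cycle has value at least $1/m$, and a cycle has mean length $1+M/\mu$. Credit the values at the end of each cycle. Jensen's inequality gives $V^\star\ge H_M\sum_{j\ge1}e^{-\gamma j(1+M/\mu)}$, which is the stated bound.

Now fix a value-based policy, and let $n(t)=n_{a(t)}(1)$. When $n(t)=n$, the policy wins at a rate $\lambda_n\le\mu$ that depends only on $n$. Set
\[
w_n=\lambda_0\cdots\lambda_{n-1},\qquad w_0=1,\qquad\Xi=\sum_{n\ge0}w_n/n!.
\]
Start the process with a random ordered list of wins in $(-1,0)$, with density $w_n/\Xi$ on lists of length $n$. This law is stationary. That is the classical insensitivity property of the infinite-server queue (see~\cite{Zachary}), and we include a short verification.

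For $0<\tau\le1$, the joint density of the wins in $(-1,\tau)$ is
\[
\frac{w_{n(0)}}{\Xi}\prod_{t\text{ up}}\lambda_{n(t-)}\;e^{-\int_0^\tau\lambda_{n(t)}\dd t}
=\frac{w_{n(\tau)}}{\Xi}\prod_{t\text{ down}}\lambda_{n(t+)}\;e^{-\int_0^\tau\lambda_{n(t)}\dd t}.
\]
The products run over the upward and downward jumps of $n$ in $(0,\tau)$, and the equality follows from $w_{n+1}=w_n\lambda_n$. A downward jump at $t$ corresponds to a win at $t-1$, and $n(t+)$ depends only on the wins after $t-1$. Fix the wins in $(\tau-1,\tau)$. The last two factors on the right are then the density of a point process on $(-1,\tau-1)$, generated backward in time with bounded intensity, so they integrate to one. The wins in $(\tau-1,\tau)$ thus have density $w_{n(\tau)}/\Xi$, which proves stationarity.

In the stationary regime, $n(t)=n$ has probability $P_n=w_n/(n!\,\Xi)$. The expected payoff per unit of time is
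\[
\sum_{n<M}P_n\frac{\lambda_n}{n+1}=\sum_{n<M}P_{n+1}\le1,
\]
so the discounted payoff is at most $1/\gamma$.

Finally, drive the stationary process and the process with no initial win by the same auctions and the same private randomness. Their values and bids agree from the first $j$ such that $T_j-T_{j-1}\ge1$, where $T_0=0$. The expected number of earlier auctions is $e^\mu-1$, and each has value at most $1$. The payoff of the policy is therefore at most $1/\gamma+e^\mu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BEF}
R.~Ben Basat, G.~Einziger and R.~Friedman.
Give me some slack: Efficient network measurements.
arXiv:1703.01166, 2017.

\bibitem{BGH}
M.~Bompaire, A.~Gilotte and B.~Heymann.
Causal models for real time bidding with repeated user interactions.
In \emph{Proceedings of KDD}, pages 75--85, 2021.

\bibitem{CS}
E.~Cohen and M.~Strauss.
Maintaining time-decaying stream aggregates.
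In \emph{Proceedings of PODS}, 2003.

\bibitem{DGIM}
M.~Datar, A.~Gionis, P.~Indyk and R.~Motwani.
Maintaining stream statistics over sliding windows.
\emph{SIAM Journal on Computing}, 31(6):1794--1813, 2002.

\bibitem{FKK}
G.~Fikioris, R.~Kleinberg, Y.~Kolumbus, R.~Kumar, Y.~Mansour and \'E.~Tardos.
Learning in budgeted auctions with spacing objectives.
arXiv:2411.04843, 2024.

\bibitem{FGPZ}
A.~Foussoul, V.~Goyal, O.~Papadigenopoulos and A.~Zeevi.
Last switch dependent bandits with monotone payoff functions.
arXiv:2306.00338, 2023.

\bibitem{GT}
P.~B. Gibbons and S.~Tirthapura.
Distributed streams algorithms for sliding windows.
In \emph{Proceedings of SPAA}, 2002.

\bibitem{HL}
G.~H. Hardy and J.~E. Littlewood.
A maximal theorem with function-theoretic applications.
\emph{Acta Mathematica}, 54:81--116, 1930.

\bibitem{HCG}
B.~Heymann, R.~Chan-Renous and A.~Gilotte.
A pragmatic policy learning approach to account for users' fatigue in repeated auctions.
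arXiv:2407.10504, 2024.

\bibitem{HGC}
B.~Heymann, A.~Gilotte and R.~Chan-Renous.
Repeated bidding with dynamic value.
arXiv:2308.01755, 2023.

\bibitem{HS}
B.~Heymann and O.~Sakhi.
Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback.
arXiv:2605.28133, 2026.

\bibitem{KI}
R.~Kleinberg and N.~Immorlica.
Recharging bandits.
In \emph{Proceedings of FOCS}, 2018.

\bibitem{LKLM}
L.~Leqi, F.~K{\i}l{\i}n\c{c}-Karzan, Z.~C. Lipton and A.~L. Montgomery.
Rebounding bandits for modeling satiation effects.
arXiv:2011.06741, 2020.

\bibitem{MM}
V.~Mahajan and E.~Muller.
Advertising pulsing policies for generating awareness for new products.
\emph{Marketing Science}, 5(2):89--106, 1986.

\bibitem{NW}
G.~L. Nemhauser and L.~A. Wolsey.
Best algorithms for approximating the maximum of a submodular set function.
\emph{Mathematics of Operations Research}, 3(3):177--188, 1978.

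\bibitem{PPHL}
E.~Patard, C.~Pla, B.~Heymann and P.~Loiseau.
DynamAuction: A reinforcement learning environment for repeated auctions with dynamic value.
arXiv:2611.14000, 2026.

\bibitem{SC}
E.~Samuel-Cahn.
Comparison of threshold stop rules and maximum for independent nonnegative random variables.
\emph{Annals of Probability}, 12(4):1213--1216, 1984.

\bibitem{Zachary}
S.~Zachary.
A note on insensitivity in stochastic networks.
\emph{Journal of Applied Probability}, 44(1):238--248, 2007.

\end{thebibliography}

\end{document}
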